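# Lipschitz Convex Optimization over Lossy Wireless Uplinks Attains the Exact Centralized Minimax Error at Long Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much uplink packet loss slows distributed convex optimization. In the considered model, $N$ users and one base station (BS) minimize an average of convex $L$-Lipschitz functions over a known convex set of radius $R$. Each user computes one subgradient per round, uplink packets arrive independently with known probabilities $p_n>0$, and the downlink is reliable. For all sufficiently large $T$, the minimax expected gap after $T$ rounds, in unrestricted dimension, is shown to be exactly $LR/\sqrt{T+1}$, the value for a centralized solver. For every $T$, a primal-dual algorithm sending three vectors per packet loses only an additive number of rounds that does not depend on $T$. For $N\ge2$ equal links with $Np\le1/400$, this number is $O(1/(Np^2))$. A matching lower bound holds over a range of horizons exponentially long in $1/(Np)$, so the restriction to long horizons in the exact result is necessary.**

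***Index Terms*—Primal-dual method, packet erasure, minimax convergence rate.**

## I. Introduction

When optimization runs at the edge of a wireless network, the data stay with the users and the updates cross fading links. Some updates are lost, and in some rounds the BS hears nobody. Yang *et al.* [1] studied this setting for a primal-dual subgradient method related to [2]. Their main theorem bounds the expected gap by an expression containing the factor $1/(1-\max_nq_n)$, where $q_n$ is the packet error rate of user $n$. The natural benchmark is the centralized problem, whose exact minimax gap after $T$ subgradient queries is $LR/\sqrt{T+1}$ [3].

Existing results on nonsmooth distributed optimization are mainly of two kinds: order-wise rates [4]–[10] and asymptotic network independence [11], [12]. In [4] and [5], primal-dual methods reach accuracy $\epsilon$ with $O(1/\epsilon)$ communication rounds and $O(1/\epsilon^2)$ subgradient steps. Bounds of this type were obtained for randomly activated agents in [6], for time-varying networks in [7], and for federated learning in [8]. The authors of [9] obtained the rate $\tilde O(1/\sqrt T)$ under nonuniform participation, and the work in [10] treated distributed functional constraints under client sampling. In [11], a subgradient method has a network-independent bound after a transient. The authors of [12] matched centralized performance asymptotically under message losses, for smooth strongly convex stochastic problems. However, these results hold up to multiplicative factors or in a limit. They do not determine how many rounds are lost to erasures.

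The main contribution of this paper is the exact minimax gap at long horizons, for the independent uplink erasures and reliable downlink of [1]. Above an explicit threshold on $T$, no round is lost, whatever the error rates $q_n<1$ (Theorem 1). At every horizon, the loss is bounded independently of $T$ (Theorem 2). For equal weak links, that bound is tight up to a constant over an exponentially long range (Theorem 3). The algorithms differ from that of [1]: they project onto the feasible set and send up to three vectors per packet.

Several ingredients are borrowed. The dual correction and its quadratic potential follow ProxSkip [13], the mixing step is broadcast gossip [14], and the memory at the BS follows SAGA [15]. The hard instance joins Nemirovski's parallel construction [16], [17] to the alternating chains of [18], [19]. To our knowledge, the new steps are the lossless energy bound over erasure links, the cancellation of accumulated disagreement, and the output rule that removes the cost of retransmissions.

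## II. System Model and Problem Formulation

The network has one BS and $N$ users. Only user $n$ can evaluate $f_n$, and its packets arrive with probability $p_n=1-q_n>0$. A bar denotes the average over users.

### A. Primal-Dual Model

The network solves

$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{n=1}^Nf_n(x),\qquad \mathcal X=\{x\in\mathbb R^d:g_m(x)\le0,\ m=1,\dots,M\}.\tag{1}$$

Let $x^*$ be a minimizer, $\Pi$ the projection onto $\mathcal X$, and $x_0=\Pi(0)$. User $n$ keeps a primal variable $y_n$ and a dual variable $h_n$ for the requirement that the primal variables agree.

Let $p^\circ$ be the $\lceil N/2\rceil$-th largest $p_n$, and let $\mathcal G=\{n:p_n\ge p^\circ\}$. Define

$$r_n=\frac{\min\{p_n,p^\circ\}}3,\quad \alpha_n=\min\Big\{r_n,\frac1{2N}\Big\},\quad \rho_n=\frac{N\alpha_n}{10},\quad \sigma_n=\frac{r_n\rho_n}{10},\tag{2}$$

and put $A=\sum_n\alpha_n\le1/2$ and $\omega_n=\alpha_n/A$. The users in $\mathcal G$, at least half of all users, share the largest $\alpha_n$. Hence

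$$\omega_n\le\frac2N,\quad \frac{\rho_n}A\le\frac15,\quad \frac{\rho_n}{r_n}\le\frac N{10},\quad \sigma_n\le\min\Big\{\rho_n^2,\frac{\rho_n}{30},\frac1{600}\Big\}.\tag{3}$$

**Algorithm 1** Primal-Dual Algorithm with Broadcast Gossip

1. Start from a common point $y_n(1)=y\in\mathcal X$, with $h_n=0$ and BS memories $b_n=0$. For $t=1,2,\dots$, repeat steps 2–4.
2. User $n$ sends $y_n$, $h_n$ and $a_n(t)=\frac1t\sum_{i\le t}y_n(i)$.
3. From the received packets, the BS selects $J\in\{0,\dots,N\}$ and $I_n\in\{0,1\}$ as in Section II-B. It broadcasts $y_J$ (if $J\ne0$) and
$$\hat h=\sum_n\Big(b_n+\frac{I_n}{r_n}(h_n-b_n)\Big).$$
It then sets $b_n=h_n$ for every $n$ with $I_n=1$.
4. User $n$ sets $\hat e_n=(y_J-y_n)/A$, or $\hat e_n=0$ if $J=0$, and computes
$$z_n=y_n+\rho_n\hat e_n,\qquad h_n^+=h_n+\sigma_n\hat e_n,\qquad y_n^+=\Pi\big(z_n-\eta f_n'(z_n)+h_n-\omega_n\hat h\big).\tag{4}$$
5. After $T$ iterations, the BS outputs $a_{J(\tau)}(\tau)$, where $\tau$ is the last iteration with $J(\tau)\in\mathcal G$. If there is none, $\tau=0$ and the output is $y$.

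Here $\eta>0$ is the step size, $f_n'$ is a subgradient, and $+$ marks the next iteration. By (3), $z_n\in\mathcal X$.

### B. Wireless Communication Model

Let $C_n(t)=1$ if the packet of user $n$ arrives in round $t$, and $C_n(t)=0$ otherwise. These variables are independent over users and rounds, with known means $p_n$. Under Rayleigh fading, [1, Lemma 1] gives $p_n=\exp(-D_{ln}/P_n)$, where $P_n$ is the transmit power and $D_{ln}$ depends on the resource block (RB) $l$ and the required rate.

Algorithm 1 needs mutually independent $J,I_1,\dots,I_N$ that select only received packets and satisfy

$$\mathbb P(J=n)=\alpha_n,\qquad \mathbb P(I_n=1)=r_n.\tag{5}$$

To construct them, let $\alpha_n'=\alpha_n/(1-\sum_{j<n}\alpha_j)\le2r_n$. A pair $(I_n',I_n)$ of independent Bernoulli variables with means $\alpha_n'$ and $r_n$ is nonzero with probability at most $3r_n\le p_n$. When $C_n=1$, the BS gives the pair each nonzero value with its target probability divided by $p_n$. In all other cases the pair is zero. Taking $J$ as the first $n$ with $I_n'=1$, or $0$ if there is none, gives (5).

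### C. Problem Formulation

A round has three stages. Each user first queries the value and a subgradient of its function at no more than one point of $\mathbb R^d$. Each user then sends a packet. Finally, the BS broadcasts a message without error. After $T$ rounds, the BS outputs $\hat x\in\mathcal X$. A protocol may be randomized and may use arbitrary messages.

The minimax gap is

$$\mathcal E_T=\sup_{d,\mathcal X}\ \inf_{\text{protocols}}\ \sup_{f_1,\dots,f_N}\ \mathbb E\big(f(\hat x)-f(x^*)\big),\tag{6}$$

where the suprema are subject to the assumptions below. The functions and their subgradient selections are fixed before the erasures are drawn. The number of rounds lost relative to a centralized solver is

$$H_T=T+1-(LR/\mathcal E_T)^2.$$

## III. Convergence Analysis and Resource Allocation

### A. Convergence Analysis

**Assumption 1.** The set $\mathcal X$ is nonempty, closed, convex and known to all parties, and $\|x\|\le R$ on $\mathcal X$.

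**Assumption 2.** Each $f_n$ is convex and $L$-Lipschitz on $\mathbb R^d$. The constants $L$ and $R$ are known.

Projection is nonexpansive, so $\|x_0-x^*\|\le R$. Define

$$\phi(p)=\frac1p+\frac1{Np^2},\qquad \kappa=\frac1N\sum_n\phi(p_n),\qquad \pi=\prod_np_n,\qquad p_{\min}=\min_np_n,$$

$$W=\Big\lceil\frac3{\min_n\sigma_n}\Big\rceil,\qquad F=2W+2,\qquad K=\frac{27}N\sum_n\frac1{\sigma_n}.$$

By (2), $1/\sigma_n\le900\,\phi(\min\{p_n,p^\circ\})$. At least half of the users have $p_n\le p^\circ$, so $\phi(p^\circ)\le2\kappa$. Therefore $F=O(\phi(p_{\min}))$ and $K\le72900\,\kappa$. These constants are not optimized.

**Theorem 1.** Under Assumptions 1 and 2, $\mathcal E_T\ge LR/\sqrt{T+1}$ for all $T\ge1$. Moreover,

$$\mathcal E_T=\frac{LR}{\sqrt{T+1}}\qquad\text{for all }T\ge T_0=\Big(\frac{NF}{p_{\min}\pi^F}\Big)^2.\tag{7}$$

The upper bound is attained in every dimension with at most two vectors per packet.

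*Proof:* See Appendices B and D. ■

Thus $H_T=0$ for $T\ge T_0$, even if the BS hears nobody in most rounds. The next theorem covers all horizons.

**Theorem 2.** Under Assumptions 1 and 2, for every $T\ge1$, Algorithm 1 with $y=x_0$ and $\eta=R/(L\sqrt{T+K})$ uses $T$ rounds and satisfies

$$\mathbb E\big(f(\hat x)-f(x^*)\big)\le\frac{LR\sqrt{T+2K}}T.\tag{8}$$

Consequently, $H_T\le2K+1=O(\kappa)$.

*Proof:* See Appendix C. ■

**Theorem 3.** Let $N\ge2$, $p_n\le p$ for all $n$, and $Np\le1/400$. Put $\ell=\lfloor1/(100Np)\rfloor$ and $s=\lfloor\ell/(6p)\rfloor$. Then

$$H_T\ge\frac s4\ge\frac1{5000Np^2}\qquad\text{for all }s<T\le2^{\ell-3}s.\tag{9}$$

*Proof:* See Appendix D. ■

For equal links satisfying the conditions of Theorem 3, $\kappa\le2/(Np^2)$. The loss is then $\Theta(1/(Np^2))$ throughout the range in (9), and later becomes zero. For these links, the logarithm of the last horizon with positive loss lies between $\Omega(1/(Np))$ and $O(p^{-2}\ln(1/p))$. We do not close this gap.

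### B. Resource Allocation

By Theorem 1, all allocations with $p_n>0$ give the same minimax gap once $T$ exceeds their thresholds. At shorter horizons, Theorem 2 supplies the design criterion

$$\kappa=\frac1N\sum_n\Big(e^{D_{l_nn}/P_n}+\frac1Ne^{2D_{l_nn}/P_n}\Big),\tag{10}$$

where $l_n$ is the RB of user $n$. For fixed RBs, (10) is separable and convex in the positive powers. For fixed powers, minimizing it is a linear assignment problem.

### C. Complexity Analysis

In each iteration of Algorithm 1, a user computes one subgradient, one projection and $O(d)$ further operations. The BS needs $O(Nd)$ operations and memory.

Projection onto $\mathcal X$ can be replaced by projection onto a ball, at the price of approximate feasibility. Suppose the $g_m$ are convex and $L$-Lipschitz, and (1) has an optimal multiplier $\lambda^*$, as it does under Slater's condition. Let $g^+=\max\{0,g_1,\dots,g_M\}$ and $S\ge\|\lambda^*\|_1+1$. Run either protocol on $f_n+Sg^+$ over the ball of radius $R$. Duality gives $f+\|\lambda^*\|_1g^+\ge f(x^*)$. Hence both $f(\hat x)-f(x^*)$ and $g^+(\hat x)$ are at most the penalized gap, and their expectations obey the upper bounds above with $L$ replaced by $(1+S)L$.

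## IV. Analytical Comparisons

The aggregation rule of [1] averages the received updates. This rule is biased on unequal links, so Theorem 1 of [1] does not hold there as stated. To see this, take $\mathcal X=[-2,2]$ and $f_{1,2}(x)=(x\mp1)^2/2$, extended by their tangents outside $\mathcal X$. Let $q_1=0$ and $q_2=1/2$, and use step size $1/(t+1)$. Keep the multipliers nonnegative, as the proof in [1] requires. They then stay at zero, and

$$x(t+1)=\frac{t\,x(t)+1-C_2(t)}{t+1}\in[0,1].$$

Thus $\mathbb Ex(t)=1/2$ for $t\ge1$. Since $f(x)-f(x^*)=x^2/2$ on $\mathcal X$, the expected gap of the averaged output has limit inferior at least $1/8$, whereas the bound of [1] tends to zero.

The usual remedy weights each received subgradient by $1/p_n$. The resulting estimate has second moment at most $L^2(1+N^{-2}\sum_nq_n/p_n)$. For equal links, the guarantees compare as follows.

| Method | Rounds for expected gap $\epsilon$ |
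|---|---|
| Inverse-probability weighting | at most $\big(1+\frac{1-p}{Np}\big)(LR/\epsilon)^2$ |
| Theorem 2 | at most $(LR/\epsilon)^2+O\big(\frac1p+\frac1{Np^2}\big)$ |
| Theorem 1, if $(LR/\epsilon)^2\ge T_0+1$ | $\lceil(LR/\epsilon)^2\rceil-1$, which is optimal |

## V. Conclusions

We have determined the exact minimax gap of Lipschitz convex optimization over independent erasure uplinks, for long horizons and unrestricted dimension. It equals the centralized value. At all horizons the loss is a bounded number of rounds, and this bound has the right order for equal weak links. The sharp threshold, lossy downlinks and unknown error rates are left open.

## Appendix A: An Energy Inequality

In Algorithm 1, let $x(t)=\sum_n\omega_ny_n(t)$ and define

$$\Gamma_n(k)=\max\Big\{\Big\|\sum_{t\le k}(x(t)-y_n(t))\Big\|,\ \Big\|\sum_{t\le k}(x(t)-z_n(t))\Big\|\Big\},$$

$$\mathcal R(k)=\frac1N\sum_{t\le k}\sum_n\big(f_n(z_n(t))-f_n(x^*)\big).$$

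**Lemma 1.** For all $k\ge1$ and $\eta>0$,

$$\mathbb E\Big[2\eta\mathcal R(k)+\|\bar y(k+1)-x^*\|^2+\frac1{3N}\sum_n\sigma_n\Gamma_n(k)^2\Big]\le\|y-x^*\|^2+k\eta^2L^2.\tag{A.1}$$

*Proof:* Let $\mathbb E_t$ denote expectation given the state at the start of iteration $t$. Put $e_n=x(t)-y_n$, so that $\mathbb E_t\hat e_n=e_n$ and $\sum_n\rho_ne_n=0$. Define

$$Q=\sum_n\rho_n\|e_n\|^2,\qquad V=\sum_n\rho_n^2\,\mathbb E_t\|\hat e_n\|^2,\qquad \nu_n=\omega_n\Big(\hat h-\sum_jh_j\Big).$$

*Second moments.* By (5), $\mathbb E_t\|\hat e_n\|^2=A^{-1}(\|e_n\|^2+\sum_j\omega_j\|e_j\|^2)$. Since $\rho_n/A\le1/5$ and $\omega_j=\rho_j/\sum_n\rho_n$,

$$V\le0.4\,Q.\tag{A.2}$$

Let $d_n=h_n-b_n$. Independence of the $I_n$ and $\sum_n\omega_n^2\le2/N$ give

$$\mathbb E_t\sum_n\|\nu_n\|^2\le\frac2N\sum_n\frac{\|d_n\|^2}{r_n}.$$

Also $d_n^+=(1-I_n)d_n+\sigma_n\hat e_n$, with $I_n$ independent of $J$. By Young's inequality,

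$$\mathbb E_t\|d_n^+\|^2\le\Big(1-\frac{r_n}2\Big)\|d_n\|^2+\frac{2\sigma_n^2}{r_n}\|e_n\|^2+\sigma_n^2\,\mathbb E_t\|\hat e_n\|^2.$$

Summing from $d_n(1)=0$, and using (2), (3) and (A.2), yields

$$\begin{aligned}\sum_{t\le k}\sum_n\mathbb E\|\nu_n\|^2&\le\frac2N\sum_{t\le k}\sum_n\mathbb E\Big[\frac{4\sigma_n^2}{r_n^3}\|e_n\|^2+\frac{2\sigma_n^2}{r_n^2}\|\hat e_n\|^2\Big]\\&\le\sum_{t\le k}\mathbb E[0.008\,Q+0.04\,V]\le0.024\sum_{t\le k}\mathbb EQ.\end{aligned}\tag{A.3}$$

*One iteration.* Consider the potential

$$U=\sum_n\Big(\|y_n-x^*\|^2+2\langle h_n,e_n\rangle+\frac{\|h_n\|^2}{\sigma_n}-\sigma_n\|e_n\|^2\Big).$$

Expand the first two updates in (4). Since $\sum_n\rho_n\langle e_n,y_n-x^*\rangle=-Q$, (3) gives

$$\mathbb E_t\sum_n\Big(\|z_n-x^*\|^2+\frac{\|h_n^+\|^2}{\sigma_n}\Big)\le U-\Big(2-\frac1{30}\Big)Q+2V.\tag{A.4}$$

Write $z_n'=z_n-\nu_n$, $\tilde h_n=h_n-\omega_n\sum_jh_j$ and $v_n=f_n'(z_n)$. Then $y_n^+=\Pi(z_n'-\eta v_n+\tilde h_n)$, and the projection inequality gives

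$$\begin{aligned}\|y_n^+-x^*\|^2&\le\|z_n'-x^*\|^2-\|y_n^+-z_n'\|^2+2\langle\tilde h_n-\eta v_n,y_n^+-x^*\rangle\\&\le\|z_n'-x^*\|^2-2\eta\langle v_n,z_n'-x^*\rangle+\eta^2L^2+2\langle\tilde h_n,y_n^+-x^*\rangle.\end{aligned}\tag{A.5}$$

Given the state and $J$, the vectors $z_n$ and $v_n$ are fixed and $\nu_n$ has mean zero. Furthermore,

$$\sum_n\langle\tilde h_n,y_n^+-x^*\rangle=-\sum_n\langle h_n,e_n^+\rangle,\qquad 2\langle h_n^+-h_n,e_n^+\rangle-\sigma_n\|e_n^+\|^2\le\sigma_n\|\hat e_n\|^2.$$

Combining these facts with (A.4), (A.5) and convexity, we obtain

$$\mathbb E_t\Big[U^++2\eta\sum_n(f_n(z_n)-f_n(x^*))\Big]\le U-\Big(2-\frac1{30}\Big)Q+3V+\mathbb E_t\sum_n\|\nu_n\|^2+N\eta^2L^2.$$

Sum over $t$ and apply (A.2) and (A.3). As $2-1/30-0.024>4\times0.4$,

$$\mathbb E\Big[U(k+1)+2\eta N\mathcal R(k)+\sum_{t\le k}V(t)\Big]\le N\|y-x^*\|^2+Nk\eta^2L^2.\tag{A.6}$$

*Terminal terms.* At time $k+1$, let $Y=\sum_n\|y_n-\bar y\|^2$. By Jensen's inequality and $\omega_n\le2/N$,

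$$\sum_n\|e_n\|^2=Y+N\|x(k+1)-\bar y\|^2\le3Y.$$

Also $\sum_n\|y_n-x^*\|^2=N\|\bar y-x^*\|^2+Y$ and $2\langle h_n,e_n\rangle\ge-\|h_n\|^2/(2\sigma_n)-2\sigma_n\|e_n\|^2$. Since $9\sigma_n\le1$,

$$U(k+1)\ge N\|\bar y(k+1)-x^*\|^2+\sum_n\frac{\|h_n(k+1)\|^2}{2\sigma_n}.\tag{A.7}$$

The martingale $\xi_n=\sum_{t\le k}(\hat e_n-e_n)$ has orthogonal increments, so $\sum_n\sigma_n\mathbb E\|\xi_n\|^2\le\sum_{t\le k}\mathbb EV(t)$. The two sums defining $\Gamma_n(k)$ equal $h_n(k+1)/\sigma_n-\xi_n$ and $(1-\rho_n)h_n(k+1)/\sigma_n-\xi_n$. By the triangle and Cauchy–Schwarz inequalities,

$$\frac{\sigma_n\Gamma_n(k)^2}3\le\frac{\|h_n(k+1)\|^2}{2\sigma_n}+\sigma_n\|\xi_n\|^2.$$

Together with (A.6) and (A.7), this proves (A.1). ■

## Appendix B: Proof of the Upper Bound in Theorem 1

We first construct a schedule of $T+1$ queries per user, separated by $T$ exchanges. An *ordinary* exchange uses the channel once. A *forced* exchange is repeated, with no new queries, until every user's packet has arrived. We then remove the cost of these repetitions. Set $\eta=R/(L\sqrt{T+1})$.

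A *block* of length $k>W$ starts from a common point $y\in\mathcal X$ and has three parts.

1. Run $k-W$ iterations of Algorithm 1 with ordinary exchanges, without sending $a_n$. The first exchange has no effect and is skipped.
2. In a forced exchange, user $n$ sends $y_n(k-W+1)$ and $Z_n=\sum_{t\le k-W}z_n(t)$. The BS broadcasts $w_1=\bar y(k-W+1)$ and $\bar Z$. User $n$ sets $\Delta_n=(\bar Z-Z_n)/W$.
3. For $i=1,\dots,W$, user $n$ computes $v_n=f_n'(w_i+\Delta_n)$ and sends it in a forced exchange. The BS broadcasts $w_{i+1}=\Pi(w_i-\eta\bar v)$.

The block's *candidate* is $u=(\bar Z+\sum_{i\le W}w_i)/k\in\mathcal X$. The BS knows it before the block's last query.

**Lemma 2.** A block satisfies

$$\mathbb E\big[2\eta k(f(u)-f(x^*))+\|w_{W+1}-x^*\|^2\big]\le\|y-x^*\|^2+k\eta^2L^2.\tag{B.1}$$

*Proof:* Since $\sum_n\Delta_n=0$, convexity and Young's inequality give

$$\frac{2\eta}N\sum_n\big(f_n(w_i+\Delta_n)-f_n(x^*)\big)\le2\eta\langle\bar v,w_i-x^*\rangle+\frac1N\sum_n\big(\eta^2\|v_n-\bar v\|^2+\|\Delta_n\|^2\big).$$

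The first term on the right is at most $\|w_i-x^*\|^2-\|w_{i+1}-x^*\|^2+\eta^2\|\bar v\|^2$. Moreover, $\|\bar v\|^2+\frac1N\sum_n\|v_n-\bar v\|^2\le L^2$. The left side is therefore at most

$$\|w_i-x^*\|^2-\|w_{i+1}-x^*\|^2+\eta^2L^2+\frac1N\sum_n\|\Delta_n\|^2.\tag{B.2}$$

The mean minimizes the sum of squared distances. Hence the last term, summed over the $W$ steps, is

$$\frac1{NW}\sum_n\|\bar Z-Z_n\|^2\le\frac1{NW}\sum_n\Gamma_n(k-W)^2\le\frac1{3N}\sum_n\sigma_n\Gamma_n(k-W)^2.$$

It is absorbed when we add (A.1) for $k-W$ iterations. Finally, the $k$ query points of user $n$ sum to $Z_n+\sum_iw_i+W\Delta_n=ku$, for every $n$. Jensen's inequality for each $f_n$ gives (B.1). ■

*The schedule.* Put

$$k_0=1,\qquad k_2=\Big\lceil\frac F{p_{\min}}\ln\big(NF(T+1)\big)\Big\rceil,\qquad k_1=T-k_2.$$

Since $\sqrt T\ge\sqrt{T_0}\ge NF>100$,

$$2\pi^{-F}k_2\le4\sqrt T\ln\big(\sqrt T(T+1)\big)\le T.\tag{B.3}$$

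In particular, $k_1\ge k_2>W$.

The schedule begins with one centralized projected subgradient step at $u_0=x_0$, using a forced exchange. Two blocks of lengths $k_1$ and $k_2$ follow, each starting from the preceding endpoint. Call their candidates $u_1$ and $u_2$. Adding (B.2) with $\Delta_n=0$ and two copies of (B.1) gives

$$\sum_{i=0}^2\frac{k_i}{T+1}\,\mathbb E\big(f(u_i)-f(x^*)\big)\le\frac{R^2}{2\eta(T+1)}+\frac{\eta L^2}2=\frac{LR}{\sqrt{T+1}}.\tag{B.4}$$

Query $T+1$ and the exchange after it appear only in the analysis. The BS knows $u_1$ after exchange $k_1$ and $u_2$ after exchange $T$. Exactly $F$ of the first $T$ exchanges are forced.

*Availability of the candidates.* For the analysis, let the schedule run to completion even if this takes more than $T$ rounds. The forced exchanges have fixed positions in the schedule, and their results do not depend on their durations. Channel outcomes are independent and identically distributed over rounds. The durations are therefore independent of the ordinary exchanges, and hence of $(u_0,u_1,u_2)$.

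Let $\Lambda$ be the total number of extra rounds used by the $F$ forced exchanges. Let $\mathcal A_i$ be the event that the schedule has delivered $u_i$ by the end of round $T$. These events depend only on the durations, and $\mathcal A_2\subseteq\mathcal A_1$. By (B.3),

$$\mathbb P(\mathcal A_2)=\mathbb P(\Lambda=0)=\pi^F\ge\frac{k_2}{T+1}.$$

If $\mathcal A_1$ fails, then $\Lambda>k_2$. Some user then suffers more than $k_2/F$ consecutive losses at the start of some forced exchange. Thus

$$\mathbb P(\mathcal A_1)\ge1-NFe^{-p_{\min}k_2/F}\ge\frac{k_1+k_2}{T+1}.$$

*The output rule.* The BS stops after round $T$ and uses fresh coins.

- If $\mathcal A_2$ holds, it outputs $u_2$ with probability $k_2/\big((T+1)\mathbb P(\mathcal A_2)\big)$.
- If $u_2$ was not chosen and $\mathcal A_1$ holds, it outputs $u_1$ with probability $k_1/\big((T+1)\mathbb P(\mathcal A_1)-k_2\big)$.
- Otherwise it outputs $u_0$.

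Both probabilities are at most one and are determined by $T$ and the $p_n$. The chosen index equals $i$ with probability exactly $k_i/(T+1)$, and it is independent of the candidates. The expected gap therefore equals the left side of (B.4). ■

## Appendix C: Proof of Theorem 2

Perform the exchange of iteration $t$ in round $t$ and its query in round $t+1$. The output does not need the last query, so $T$ rounds suffice.

For $j\in\mathcal G$, convexity and Lipschitz continuity give

$$k\big(f(a_j(k))-f(x^*)\big)\le\mathcal R(k)+L\Gamma_j(k)+\frac LN\sum_n\Gamma_n(k).$$

Let $\epsilon_k$ be the average of $\mathbb E(f(a_j(k))-f(x^*))$ over $j\in\mathcal G$, and let $\epsilon_0=f(x_0)-f(x^*)$. Since $|\mathcal G|\ge N/2$, the last two terms average to at most $\frac{3L}N\sum_n\Gamma_n(k)$. Lemma 1 and the inequality $6\eta L\Gamma_n\le\sigma_n\Gamma_n^2/3+27\eta^2L^2/\sigma_n$ give, for $k\le T$,

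$$k\epsilon_k\le\frac{R^2+(k+K)\eta^2L^2}{2\eta}\le B:=LR\sqrt{T+K}.\tag{C.1}$$

Also $0\le\epsilon_k\le2LR$.

The event $\{\tau=k,\,J(k)=j\}$ is independent of $a_j(k)$ and has the same probability for all $j\in\mathcal G$. The expected gap is thus $\mathbb E\epsilon_\tau$.

Let $\beta=\mathbb P(J\in\mathcal G)\ge5\max_n\rho_n$. From $\sigma_n\le\rho_n^2$ we get $1/\beta\le\sqrt K/25$. The age $D=T-\tau$ satisfies $\mathbb P(D\ge i)\le(1-\beta)^i$, so $\mathbb ED\le1/\beta$ and $\mathbb ED^2\le2/\beta^2$. Treating $D\le T/2$ and $D>T/2$ separately, (C.1) gives

$$T\epsilon_\tau\le B+D\epsilon_\tau\le B+\frac{2BD}T+\frac{4LRD^2}T.$$

As $8LR/\beta\le B$, it follows that

$$\mathbb E\epsilon_\tau\le\frac BT\Big(1+\frac3{\beta T}\Big)\le\frac BT\Big(1+\frac{\sqrt K}{8T}\Big).$$

If $T\ge\sqrt K/2$, then

$$(T+K)\Big(1+\frac{\sqrt K}{8T}\Big)^2\le T+0.3\sqrt K+1.6K\le T+2K,$$

which proves (8). Otherwise the right side of (8) exceeds $2LR$, and (8) is immediate. The bound on $H_T$ follows from $T^2/(T+2K)\ge T-2K$. ■

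## Appendix D: Proof of the Lower Bounds

By scaling, take $L=R=1$ and let $\mathcal X$ be the unit ball. One construction covers both results.

- Case (i), for Theorem 1: $k=T+1$ and $\ell=0$.
- Case (ii), for Theorem 3: $k=T-s$, with $\ell$ and $s$ as stated there.

*The instance.* Draw independent vectors $v_1,\dots,v_k$ and $v_{j,i}$, for $j\le N$ and $1\le i\le2\ell$. Each is uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ in its own block of $d_0$ coordinates, so the vectors are orthonormal. Fix small $\delta,\theta>0$ with $3\delta k\le1$, and put

$$\gamma=(k+8N\ell^2)^{-1/2},\qquad b=2\gamma\sqrt\ell.$$

Write $x_{j,i}=\langle v_{j,i},x\rangle$ and $x_{j,0}=b$. Link $i$ of chain $j$ is $\psi_{j,i}(x)=\max\{0,x_{j,i-1}-x_{j,i}-3\delta\}$. With chain indices taken modulo $N$, define

$$\Phi(x)=\max_{i\le k}\big\{\gamma-\langle v_i,x\rangle+3\delta(k+1-i)\big\},$$

$$\Psi_n=\frac1{2\sqrt\ell}\Big(\sum_{i\text{ odd}}\psi_{n,i}+\sum_{i\text{ even}}\psi_{n-1,i}\Big),$$

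$$f_n(x)=\max\big\{(1-\theta)\Phi(x),\ (1-\theta)\Psi_n(x),\ \|x\|-1\big\}.$$

In case (i), set $\Psi_n=0$. In case (ii), the $2\ell$ links of a user have orthogonal subgradients of norm at most $\sqrt2$. Thus each $f_n$ is convex and 1-Lipschitz. The oracle returns the subgradient of least norm, which depends only on the function near the query.

The point $\gamma\sum_iv_i+b\sum_{j,i}v_{j,i}$ has norm one. Evaluating $f$ there gives

$$f(x^*)\le3\delta k.\tag{D.1}$$

*A truncated run.* Fix the erasures and the protocol's coins. Let $c_j(t)$ count the deliveries of user $j$ in rounds $k+1,\dots,t-1$. Consider a run with the following modified oracles.

- In round $t\le k$, delete $\Psi_n$ and the pieces of $\Phi$ with $i>t$. Before its query, each user is said to *know* $v_1,\dots,v_{t-1}$.
- In round $t>k$, keep $\Phi$, the links $\psi_{n,i}$ with $i\le2c_n(t)+1$, and the links $\psi_{n-1,i}$ with $i\le2c_{n-1}(t)$. Delete the other links. Everyone knows all $v_i$ and all $v_{j,i}$ with $i\le2c_j(t)$. User $n$ also knows $v_{n,2c_n(t)+1}$, if it exists.

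By induction, each query in this run is a function of the vectors known to its user. Indeed, round $t\le k$ reveals only $v_t$. Afterwards, a packet of user $n$ can reveal only $v_{n,2c_n(t)+1}$ beyond what everyone knows, and its delivery increases $c_n$. Likewise, the output is a function of the vectors known to everyone at time $T+1$.

An unknown vector $v$ is therefore independent of the query or output $x$. Hoeffding's inequality gives

$$\mathbb P\big(|\langle v,x\rangle|>\delta,\ \|x\|\le3/\theta\big)\le2e^{-d_0\delta^2\theta^2/18}.$$

Let $\mathcal B$ be the union of these at most $(NT+1)(k+2N\ell)$ events. Then $\mathbb P(\mathcal B)\to0$ as $d_0\to\infty$, uniformly over protocols.

Outside $\mathcal B$, the modified and true functions agree near every query $x$:

- If $\|x\|>3/\theta$, the term $\|x\|-1$ strictly dominates, because $\Phi,\Psi_n\le2+\|x\|$.
- Otherwise, if $t\le k$, piece $t$ of $\Phi$ is at least $\gamma+2\delta+3\delta(k-t)$. It strictly exceeds all later pieces and $\Psi_n(x)\le\gamma$.
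- Otherwise $t>k$, and every deleted link involves two unknown vectors, so it vanishes near $x$.

Hence the truncated and true runs coincide outside $\mathcal B$.

*Case (i).* The output does not depend on $v_{T+1}$ in the truncated run. Outside $\mathcal B$, this gives $f(\hat x)\ge(1-\theta)\gamma$. The gap is always nonnegative, and some fixed instance is at least as hard as the average. Using (D.1), and letting $d_0\to\infty$ and then $\delta,\theta\to0$, gives $\mathcal E_T\ge1/\sqrt{T+1}$.

*Case (ii).* If $c_j(T+1)<\ell$, then $v_{j,2\ell}$ is unknown to the BS. Outside $\mathcal B$, telescoping along that chain gives

$$\sum_i\psi_{j,i}(\hat x)\ge b-(6\ell+1)\delta.$$

Each link belongs to exactly one user, and

$$\mathbb P\big(c_j(T+1)\ge\ell\big)\le\binom s\ell p^\ell\le(e/6)^\ell\le2^{-\ell}.$$

Averaging over the users and taking the same limits yields $\mathcal E_T\ge(1-2^{-\ell})\gamma$.

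The parameters satisfy $8N\ell^2\le0.08\,\ell/p$ and $s\ge0.16\,\ell/p$. Thus $\gamma^{-2}\le T-s/2$. For $T\le2^{\ell-3}s$,

$$(1-2^{-\ell})^2\ge1-\frac s{4T}\ge\frac{T-s/2}{T-s/4}.$$

Therefore $\mathcal E_T\ge(T-s/4)^{-1/2}$, and so $H_T\ge s/4$. Finally, $\ell\ge1/(200Np)$ gives $s/4\ge1/(5000Np^2)$. ■
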